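# On the Number of Items Needed to Approximate a 0-1 Knapsack Problem at All Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the items of a 0-1 knapsack problem can be merged into indivisible bundles if, at every capacity, the optimum may fall by at most $\epsilon$ times the total profit. For positive integer weights with sum at most $W$, we show that the worst-case number of bundles is $\rho^{1+o(1)}$, where $\rho=\min\{W,(W/\epsilon)^{1/3},1/\epsilon\}$. The standard reductions give $O(\min\{W,1/\epsilon\})$. Consequently, for a capacity $b\le 1/\epsilon^2$ and relative error $\epsilon$, merging reduces the scaled profit space to $(b/\epsilon)^{1/3+o(1)}/\epsilon$, whatever the total weight. These are existence results, and no running time is claimed.

**Key Words.** Knapsack problem, aggregation, subset sums.

## 1 Introduction

Let the items of $N=\{1,\dots,n\}$ have positive integer weights $w_j$ and nonnegative real profits $p_j$. Write $w(S)$ and $p(S)$ for the totals of a set $S$, and put $P=p(N)$. The value function of the 0-1 knapsack problem is

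$$f(t)=\max\{p(S): S\subseteq N,\ w(S)\le t\}.$$

The schemes of Ibarra and Kim [6] and Lawler [9] approximate $P^\star=f(b)$ by dividing the large profits by a factor $K$ and filling a table of size $P^\star/K=O(1/\epsilon^2)$. One factor $1/\epsilon$ pays for the accuracy. The other pays for the number of rounded items in a solution. Liu [10] used the integrality of the weights to bound this number in terms of $b$, and obtained a table of size $O(1/\epsilon^{1+\delta})$ with $\delta<1$ depending on $b$. Later work [2, 3, 11] gave much faster schemes by other methods.

Liu's argument suggests asking how many items an instance with bounded integer weights really needs. Call a partition of $N$ into *bundles* an *$\epsilon$-partition* if, for every $t\ge0$, some union of bundles has weight at most $t$ and profit at least $f(t)-\epsilon P$. How few bundles suffice when $w(N)\le W$?

The bound $W$ is trivial. Merging small items in greedy order, as in [2], gives $O(1/\epsilon)$. One may also merge two of any three identical items, as in [12] (see also [5, 13] on aggregation). For integer profits this leaves $O((WP)^{1/3})$ items. However, the usual rounding of $m$ profits produces total profit $m/\epsilon$, so this rule helps only when $m>(W/\epsilon)^{1/2}$. We know of no earlier bound better than $O(\min\{W,1/\epsilon\})$.

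We show that the answer is $\rho^{1+o(1)}$, where

$$\rho=\min\{W,\ (W/\epsilon)^{1/3},\ 1/\epsilon\}.$$

The gain is polynomial when $W=\epsilon^{-a}$ with $1/2<a<2$. For example, at $W=1/\epsilon$ the exponent drops from $1$ to $2/3$. Thus, for counting items, arbitrary profits behave like integers with total $1/\epsilon$, as though rounding errors did not accumulate.

The main idea is to protect a small part of the items, so that every deviation of an optimal solution from the greedy one can be imitated by protected items. The remaining items can then be merged in pairs. Section 2 prepares this, using a theorem of Conlon, Fox and Pham [4]. Section 3 gives the construction, a lower bound from Jarník's convex lattice polygon [7], and the consequence for the profit space.

## 2 Preparation

Fix $0<\eta\le1/12$, let $m$ be sufficiently large in terms of $\eta$, and put $L=\lceil m^\eta\rceil$. Thus $L$ exceeds any fixed power of $\log m$. Logarithms are to base 2.

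Let $u\le m$ be a positive integer and $r=\lceil\sqrt u\,\rceil$. In this section all weights lie in $(u/2,u]$ and all profits in $[0,1]$. The *density* of item $j$ is $z_j=up_j/(2w_j)\in[0,1]$. The *spread* of a set is the difference between its largest and smallest densities.

The first lemma is classical.

**Lemma 1** *(i) If $g\ge1$ is an integer and $0\le y\le w(T)$, then some subset of $T$ has weight divisible by $g$ and lying in $(y-gu,y]$.*

*(ii) Two sequences, each of $U\ge1$ integers from $[0,U]$, have subsequences with equal sums, not both empty.*

**Proof:** (i) Any $g$ items contain a nonempty group of weight divisible by $g$. Remove such groups until fewer than $g$ items remain, and take the last running total that does not exceed $y$.

(ii) We may assume that no term is zero and that the second sequence has at least as large a sum as the first. Match each of the $U+1$ partial sums of the first sequence with the least partial sum of the second that is at least as large. The differences lie in $[0,U-1]$, so two are equal, and subtracting gives the claim. ∎

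A set $Z$ of items is a *$g$-base* if its weights are multiples of $g$ and its subset weights include every multiple of $g$ in some interval $[x,x+gu]\subseteq[2u,w(Z)]$. In particular $g\le|Z|$. For a multiple $v$ of $g$ and a set $T$ of items, there are $Z'\subseteq Z$ and $T'\subseteq T$ with

$$v=w(Z')+w(T')\qquad\text{if } v\ge x \text{ and } w(T)\ge v-2u, \tag{1}$$

$$v=w(Z')-w(T'),\quad Z'\ne\emptyset\qquad\text{if } v<x \text{ and } w(T)\ge w(Z)-v. \tag{2}$$

These follow from Lemma 1(i) with $y=v-x$ and $y=x+gu-v$ respectively.

A *grid of size* $A_1A_2$ is a set of integers $\{x_0+i_1d_1+i_2d_2: 0\le i_1<A_1,\ 0\le i_2<A_2\}$.

**Lemma 2** *Let $X$ be a set of distinct weights and $s\ge1$ an integer. One can delete at most $Ls$ elements of $X$ so that the remaining set $Y$ satisfies one of the following:*

*(a) $s>L$, and for some $g$ the set $Y$ consists of multiples of $g$ and contains a $g$-base with at most $s$ elements;*

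*(b) $Y$ lies in a grid of size at most $Lu/s$;*

*(c) $|Y|\le L^2u/s^2$.*

*If $|X|\ge2L^2r$ and $s=Lr$, then (a) holds.*

**Proof:** We use Theorem 1.5 of [4]. A progression $\{x_0+\sum_{i=1}^D n_id_i:0\le n_i<A_i\}$ of dimension $D$ is *proper* if these sums are distinct. The theorem gives, for $\beta>1$ and $0<\eta<1$, constants $c,d>0$ with the following property. Suppose $X\subseteq\{1,\dots,u\}$, $u\le|X|^\beta$ and $|X|^\eta\le s\le c|X|/\log|X|$. Then there are $Z\subseteq Y\subseteq X$ with $|Z|\le s$ and $|X\setminus Y|\le c^{-1}s\log|X|$, and a proper progression $\Gamma\supseteq Y\cup\{0\}$ of dimension $D\le d$. Moreover, for $k=\lfloor cs\rfloor$, the $k$-fold sumset $k\Gamma$ is proper, and a translate of it consists of subset sums of $Z$.

If $s\le L$, then (c) holds with $Y=X$. If $|X|\le Ls$, it holds with $Y=\emptyset$. Otherwise the theorem applies with $\beta=1/\eta$. It deletes fewer than $Ls$ elements, and $k\ge8$. After dropping sides of length one from $\Gamma$, we have

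$$(k/2)^D|\Gamma|\le|k\Gamma|\le su+1.$$

Hence $D\ge3$ gives (c) and $D=2$ gives (b).

Let $D=1$, with difference $g>0$. Since $\Gamma$ contains $0$ and a number above $u/2$, the subset sums of $Z$ contain a progression of consecutive multiples of $g$ spanning a length of at least $ku/2$. If $g\le k/4$, then $Z$ is a $g$-base. Otherwise $Y$ lies among the at most $4u/k$ positive multiples of $g$ up to $u$, which gives (b).

For the last assertion, $|Y|\ge L^2r$ excludes (b) and (c). ∎

The next lemma deals with cases (b) and (c). Balancing lighter against heavier substitutes along the lines of a grid is related to the treatment of non-averaging sets in [4]. Here we must also control the profit and keep few substitutes.

**Lemma 3** *Let $1\le\sigma\le M$ be integers, and let a set $J$ of items be divided into $\Lambda$ strips, each of spread at most $\omega$. Suppose that either*

- *$J$ has at most $M/\sigma$ different weights, or*
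- *its weights lie in a grid of size at most $M$, and none occurs more than $M/\sigma$ times in a strip.*

*Then there is $R\subseteq J$ with $|R|=O(\Lambda M\log2\sigma)$ such that, for every $F\subseteq J$ with $|F|\le\sigma$, there are $F',F''\subseteq R$ of weight $w(F)$ with*

$$p(F')\ge p(F)-2\sigma\omega,\qquad p(F'')\le p(F)+2\sigma\omega.$$

**Proof:** Lower each density to the least one in its strip. This lowers each profit by at most $2\omega$. It now suffices to prove the inequalities with $\omega=0$ and $|F'|=|F''|=|F|$.

In the first case, keep $\sigma$ items of each weight in each strip, or all of them if there are fewer.

In the second case, enlarge the grid so that $M\le A_1A_2\le2M$, and fix a grid position for each weight. Rows have $A_1$ positions and columns have $A_2$. We build $R$ in rounds, starting with $j=\sigma$ and replacing $j$ by $\lfloor5j/6\rfloor$ until $j=0$. In each round, $J'$ denotes the set of items not kept in earlier rounds.

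Put $U=\lceil j/12\rceil$ and $e=\min\{j,2A_1\}$. Cut each row into $\lceil A_1/U\rceil$ segments of at most $U$ consecutive positions. For each strip and segment, keep the $e$ lightest and $e$ heaviest items of $J'$ belonging to both. This keeps at most

$$2eA_2(A_1/U+1)\le28A_1A_2$$

items per strip. Do the same for columns, with $\min\{j,2A_2\}$ in place of $e$.

We claim that any $F\subseteq J'$ with $|F|\le j$ can be replaced by a subset of $J'$ with the same weight and cardinality, no smaller profit, and at most $5j/6$ unkept items. Freezing the kept items and passing the others to the next round then produces $F'$.

Call an item of $F$ *row-light* if its strip has at most $e$ items of $F$ in its row, and define *column-light* similarly. A strip with $\phi$ items of $F$ has at most $\phi/(2A_1)$ rows and $\phi/(2A_2)$ columns exceeding these limits. The number of its items of $F$ that are light in neither sense is therefore at most

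$$\frac M\sigma\cdot\frac{\phi^2}{4A_1A_2}\le\frac\phi4.$$

By symmetry we may assume that at least a third of $F$ is row-light.

Suppose a strip and a segment share $a\ge1$ unkept row-light items of $F$. Then their light and heavy kept groups are disjoint and have $e$ items each. At most $e-a$ items of either group belong to $F$. So each of the $a$ items can be given two private kept substitutes outside $F$, one no heavier and one no lighter than itself. Each substitute differs from it in weight by $i|d_1|$ for some $0\le i\le U-1$.

If $U=1$, replace all these items. Otherwise, while at least $2U-2$ of them remain in total, offer the heavier substitutes to the $U-1$ densest and the lighter substitutes to the $U-1$ least dense. By Lemma 1(ii), some nonempty set of these replacements preserves the total weight. It moves weight towards higher densities, so the profit does not fall. When this process stops, at most $2j/3+2U-2\le5j/6$ items of $F$ are unkept, as claimed.

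Moving weight towards lower densities instead gives $F''$. ∎

Now order the items by non-increasing density. Let $G$ be a prefix, and let $t$ be an attainable weight with $|t-w(G)|\le2u$. The *flips* of a set $S$ are the items of $S\triangle G$. They lie on two *sides*, inside and outside $G$. Choose $\lambda$ separating the densities of the two sides, and give item $j$ the *cost* $c_j=(2w_j/u)|z_j-\lambda|$. Every $S$ of weight $t$ satisfies

$$p(S)=p(G)+\frac{2\lambda}{u}\,(t-w(G))-\sum_{j\in S\triangle G}c_j. \tag{3}$$

A *closest optimum* is a set of weight exactly $t$ with maximum profit and, subject to this, the fewest flips. Part (i) below is a weak form of the proximity bounds in [1, 8].

**Lemma 4** *Let $S$ be a closest optimum.*

*(i) Its flips on either side have fewer than $2L^2r$ different weights.*

*(ii) Let $Z$ be a $g$-base on one side. Let $H$ be a set of flips on that side which includes all flips in $Z$ and satisfies $g\mid w(H)$ and $w(H)\ge w(Z)$. Then a set of weight $t$ can be obtained from $S$ by undoing $H$, undoing some flips on the other side, and flipping a subset of $Z$.*

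**Proof:** The total weights of the flips on the two sides differ by at most $2u$. Thus (ii) follows from (1), with $v=w(H)$ and $T$ the flips on the other side.

If (i) fails, Lemma 2 gives a base $Z$ of at most $Lr$ flips on one side. The flips on the other side weigh at least $L^2ru-2u\ge w(Z)$. By (2) with $v=0$, a nonempty set of flips can be undone without changing the weight. By (3), this contradicts the choice of $S$. ∎

## 3 Construction

A merging has *exact loss* at most $E$ if every set $S$ of items can be replaced by a union of bundles with the same weight and profit at least $p(S)-E$. Such a bound for a subcollection also holds for the whole instance. The exact losses of successive mergings add.

**Lemma 5** *With the notation of Section 2, consider $m$ items with weights in $(u/2,u]$ and profits in $[0,1]$, where $L^{11}u\le m$. At least $m/64$ disjoint pairs can be merged with exact loss at most $L^{11}u/m$.*

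**Proof:** Round the densities down to multiples of $m^{-2}$. This adds at most $2/m$ to the loss. Put $h=10L^5r$. From the ordered items take $q=\lfloor m/(3h)\rfloor\ge m/(4h)$ disjoint runs of $3h$ consecutive items.

*Case 1: at least half of the runs have fewer than $h$ different weights.*

At least $q/4$ of these runs have spread at most $4/q\le16h/m$. In each of them, group the items of each weight into consecutive triples. Fewer than $2h$ items per run are left over, so there are at least $qh/12\ge m/48$ triples. Restrict attention to their items, and merge two items of each triple.

Given an attainable $t$, let $G$ be the longest prefix of weight at most $t$, and let $S$ be a closest optimum. We may assume that $S$ takes a prefix of the items of each weight, so it splits at most one triple per weight. A triple split by $S$ either contains a flip or is split by $G$. By Lemma 4(i), there are at most $4L^2r+h$ such triples. Each can be made a union of bundles by exchanging at most one of its items for another, at a loss of at most $32h/m$. The total loss is $O(L^{10}u/m)$.

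*Case 2: at least half of the runs have at least $h$ different weights.*

From each such run choose a *block* of $h$ items with distinct weights. Discard at most half of the blocks so that their number is a power of two. Restrict attention to the remaining $m'\ge m/16$ items.

*Step 1: protected items.* Protect the first tenth of each block, and call these items *fillers*.

Consider the dyadic intervals $I$ of blocks, which form a complete binary tree. Let $|I|$ be the number of items in $I$, and put

$$\theta_I=L|I|/m,\qquad k_I=L^7u/|I|\le L^2r.$$

Let $I^*$ consist of $I$ and two intervals of the same length on each side. Call $I$ *narrow* if $\theta_I\ge1$, or if $I^*$ lies within the list and has spread at most $\theta_I$. Protect all items of intervals that are not narrow. A level with $\theta_I<1$ has at most $4+5/\theta_I$ such intervals, containing at most $9m/L$ items.

For a narrow $I$ other than the root, let $z_I$ be the density at the end of $I$ facing its sibling. Divide the non-fillers of $I$ into $O(\log m)$ *zones*, according to whether $|z_j-z_I|$ is zero or lies in $(2^{-i-1},2^{-i}]$, $i\ge0$.

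For each zone $J$ and each power of two $s$ with $\max\{1,k_I\}\le s\le2L^2r$, apply Lemma 2 to the weights of $J$ and fix one outcome. Let $J_Y$ be the set of items of $J$ with weights in $Y$. Protect $J\setminus J_Y$. A weight occurs at most once per block, so this protects at most $Ls|I|/h\le|I|/L$ items. In outcome (a), also protect a base $Z\subseteq J_Y$ of at most $s\le|I|/L$ items.

In outcomes (b) and (c), put

$$\sigma=Ls,\qquad M=\lceil L^6u/s\rceil\ge\sigma,\qquad\omega=\theta_Ik_I/s=L^8u/(ms).$$

Cut $I$ after every $\lfloor M/\sigma\rfloor$ blocks, and also at density steps of $\omega$. This divides $J_Y$ into

$$\Lambda\le\frac{2s}{k_I}+\frac{2\sigma|I|}{Mh}$$

strips satisfying the hypotheses of Lemma 3. Protect the resulting set $R$. Since

$$\Lambda M\le\frac{4L^6u}{k_I}+\frac{2Ls|I|}{h}=O(|I|/L),$$

it has $O(|I|\log m/L)$ items.

Finally, for each narrow block, apply Lemma 2 with $s=Lr$ to the set $J$ of all its non-fillers. Outcome (a) holds. Protect $J\setminus J_Y$ and the base.

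Summing over levels, zones and values of $s$, we have protected at most

$$m'/10+O(m\log^4m/L)\le m'/4$$

items. Pair the first item with the second, the third with the fourth, and so on. Merge every pair with no protected item. There are at least $m'/4\ge m/64$ such pairs.

*Step 2: an optimum has few flips.* Given an attainable $t$, let $G$ be the longest prefix of even length and weight at most $t$. We may assume that some item lies outside $G$. Let $\lambda$ be the density of the first such item, and let $B$ be its block. Let $S$ be a closest optimum and $F$ its set of flips. We show that

$$|F|\le L^3r. \tag{4}$$

Consider either side. By Lemma 4(i), each block contains fewer than $2L^2r$ flips of this side. So the block adjacent to $B$ on this side, if there is one, contains an unflipped $g$-base $Z$ of at most $Lr$ items.

Suppose that at least $4Lr$ flips lie beyond that block. By Lemma 1(i), they contain a set $H$ with $g\mid w(H)$ and $w(H)>Lru$. The exchange in Lemma 4(ii) then moves weight towards higher densities, so it does not lower the profit. It also reduces the number of flips, since $|H|>|Z|$. This is impossible. Each side therefore has fewer than $4L^2r+4Lr$ flips, which proves (4).

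*Step 3: moving the flips to protected items.* The set $G$ is a union of bundles, and hence so is any set whose flips are all protected. The items are partitioned into $B$ and the siblings $I$ of the nodes on the path from $B$ to the root. Flips that are fillers, or lie in a part that is not narrow, are already protected.

For each zone $J$ of a narrow sibling $I$, take the least power of two $s\ge\max\{1,k_I\}$ with $|F\cap J|\le Ls$. By (4), $s\le2L^2r$. Consider the outcome fixed for $J$ and $s$.

In outcomes (b) and (c), Lemma 3 replaces the flips in $J_Y$ by protected flips of the same total weight. We use $F'$ outside $G$ and $F''$ inside $G$. The loss is at most $2\sigma\omega=2L^9u/m$.

In outcome (a), we first show that $|F\cap J|\le Ls/2$. Otherwise, apply Lemma 1(i) to $(F\cap J)\setminus Z$ and add $F\cap Z$. This gives $H\subseteq F\cap J$ containing $F\cap Z$, with $g\mid w(H)$ and

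$$w(H)>w(F\cap J)-gu>(L/4-1)su>4su.$$

Thus $|H|>4|Z|$. The distances $|z_j-\lambda|$ within a zone differ by a factor of at most 2, so the costs differ by a factor of at most 4. The exchange in Lemma 4(ii) therefore reduces the number of flips without raising their total cost, a contradiction.

Since $s>L$, the minimality of $s$ now implies $s<2k_I$. Hence $k_I>1$ and $\theta_I<L^8u/m<1$. Therefore $I^*$ lies within the list and has spread at most $\theta_I$. It contains $B$ and both blocks adjacent to $B$.

Make $S$ agree with $G$ on $J_Y\setminus Z$, and remove all of $Z$ from $S$. The weight to be restored is

$$v=w(S\cap J_Y)-w((G\cap J_Y)\setminus Z),$$

computed for the original $S$. It is a multiple of $g$, and $|v|\le(|F\cap J|+|Z|)u$. By (1) or (2), we can restore it by taking a subset of $Z$ and flipping some previously unflipped fillers. In (1) we add fillers from the block after $B$, and in (2) we remove fillers from the block before $B$. A supply of $2|F\cap J|+4|Z|$ fillers suffices. The new flips are protected, number $O(Lk_I)$, and cost at most $2\theta_I$ each. By (3), the loss is $O(L^9u/m)$.

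If $B$ is narrow, treat the set of its non-fillers in the same way, using its own base. Here $\theta_B<1$, and (4) bounds the loss by $O(L^3r\theta_B)=O(L^9u/m)$.

There are $O(\log^2m)$ operations in all. They act on disjoint sets $J$ and need $O(L^3r)$ fresh fillers each. Each block has $L^5r$ fillers, of which at most $L^3r$ were flipped initially, so the supply suffices. The total loss is $O(L^9u\log^2m/m)$, which proves the lemma. ∎

We now return to a general instance with $w(N)\le W$ and $P>0$. If $W\le\epsilon^{-1/2}$, then $\rho=W$, and singletons suffice.

If $W\ge\epsilon^{-2}$, then $\rho=1/\epsilon$. Leave the items of profit above $\epsilon P/2$ single. Order the others by non-increasing profit-to-weight ratio, and cut them into consecutive bundles of profit in $(\epsilon P/2,\epsilon P]$, the last possibly smaller. Replacing the small items of a solution by the longest prefix of these bundles that fits loses at most $\epsilon P$. There are at most $2/\epsilon+1$ bundles.

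In the remaining range, $\rho^3=W/\epsilon$ and $W\le\rho^2$. Fix $0<\gamma\le1$, put $\eta=\gamma/12$, and let $C$ be large in terms of $\gamma$. Start with singletons, and suppose there are currently $\nu>C\rho^{1+\gamma}$ bundles. Then $\rho\le\nu^{1-\gamma/2}$ and $W\le\nu^{2-\gamma}$.

At least half of the bundles have weight at most $4W/\nu$ and profit at most $4P/\nu$. Among them, some $m\ge\nu/(8\log\nu)$ have weights in one dyadic range $(u/2,u]$ with $u\le8W/\nu$. For these,

$$L^{11}u/m\le W\nu^{\gamma-2}\le1.$$

After rescaling the profits, Lemma 5 reduces the number of bundles by at least $\nu/(512\log\nu)$, with exact loss at most

$$\frac{4P}{\nu}\,W\nu^{\gamma-2}=4\epsilon P\rho^3\nu^{\gamma-3}\le4\epsilon P\nu^{-\gamma/2}.$$

Repeat until $\nu\le C\rho^{1+\gamma}$. Only $O(i)$ steps have $2^i\le\nu<2^{i+1}$. Since $\sum_i i2^{-i\gamma/2}$ converges, the total loss is at most $\epsilon P$ when $C$ is large enough. We have proved the following.

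**Theorem 1** *For every $\gamma>0$ there is a constant $C_\gamma$ such that, for $0<\epsilon\le1$, every instance with positive integer weights of total at most $W$ has an $\epsilon$-partition into at most $C_\gamma\rho^{1+\gamma}$ bundles, where $\rho=\min\{W,(W/\epsilon)^{1/3},1/\epsilon\}$.*

For the lower bound, let $W\ge1$ and $\epsilon\le1/4$. Put $V=1/(4\epsilon)$, $W_1=\min\{W,V^2\}$, $V_1=\min\{V,W^2\}$, and

$$A_1=\lfloor(W_1^2/V_1)^{1/3}\rfloor\ge1,\qquad A_2=\lfloor(V_1^2/W_1)^{1/3}\rfloor\ge1.$$

Following [7], take one item $(w,p)$ for each coprime pair with $1\le w\le A_1$ and $1\le p\le A_2$. The sum of the inverse squares of the primes is below $1/2$, so the number of items is

$$n\ge A_1A_2/2\ge(W_1V_1)^{1/3}/8\ge\rho/32.$$

The total weight is at most $W_1$ and the total profit is at most $V_1$, so $\epsilon P\le1/4$. The ratios $p/w$ are distinct. Each prefix in the greedy order is therefore the unique optimum at its own weight, and every other feasible set loses at least 1. So every prefix must be a union of bundles, and no merging is possible.

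Allowing entirely new items does not help much. The $2^n$ subinstances have different integer-valued functions $f$, since the items can be read from the edges of the least concave majorant of $f$. Suppose each such function is approximated within $1/4$ by the value function of an instance with at most $\nu$ items and positive integer weights. Discard items heavier than $W_1$, and round the profits down to multiples of $1/(8\nu)$. The error on $[0,W_1]$ stays below $1/2$, so the rounded instance determines $f$. Each of its items has $O(\nu W_1V_1)$ possible values, and $W_1V_1\le\rho^3$. Counting instances gives $\nu=\Omega(\rho/\log2\rho)$.

**Theorem 2** *For $W\ge1$ and $0<\epsilon\le1/4$, there is an instance of total weight at most $W$ for which every $\epsilon$-partition has at least $\rho/32$ bundles. There is also one for which any integer-weight instance whose value function is everywhere within $\epsilon P$ of $f$ has $\Omega(\rho/\log2\rho)$ items.*

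Finally we consider the scaled profit space, with no restriction on the total weight. Let $1\le b\le1/\epsilon^2$, discard items heavier than $b$, and assume $P^\star=f(b)>0$.

Call an item *light* if its weight is at most $U=\lfloor\sqrt b\rfloor$. Let $N_1$ be the shortest greedy prefix of the light items with weight at least $2b$, or all light items if there is no such prefix. Then $w(N_1)\le3b$. Packing $N_1$ consecutively splits it into at most six feasible sets, so $p(N_1)\le6P^\star$.

For $t\le b$, choose an optimal solution $S$ with the fewest light items outside $N_1$. Suppose it has at least $U$ of them. Then $N_1\setminus S$ weighs at least $b$ and so has at least $U$ items. Lemma 1(ii) gives an exchange of equal weights that contradicts the choice of $S$. Since $S$ also has at most $\sqrt b$ items that are not light, it has at most $2\sqrt b$ items outside $N_1$.

Apply Theorem 1 to $N_1$ with tolerance $\epsilon/12$, obtaining $\nu$ bundles, and leave the other items single. At each $t\le b$, some feasible union of at most $\nu+2\sqrt b$ bundles has profit at least $f(t)-\epsilon P^\star/2$. Rounding the bundle profits down to multiples of

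$$K=\frac{\epsilon P^\star}{2\nu+4\sqrt b}$$

costs this union at most another $\epsilon P^\star/2$. This gives our last result.

**Theorem 3** *Let $\gamma>0$, $0<\epsilon\le1$ and $1\le b\le1/\epsilon^2$. Every instance with positive integer weights and $P^\star=f(b)>0$ has a partition into bundles and a scaling factor $K$ with*

$$\frac{P^\star}{K}=O_\gamma\!\left(\frac1\epsilon\Big(\frac b\epsilon\Big)^{1/3+\gamma}\right)$$

*such that the following holds. If each bundle $T$ receives the scaled profit $\lfloor p(T)/K\rfloor$, then at every capacity $t\le b$, every optimal solution of the scaled problem has true profit at least $f(t)-\epsilon P^\star$.*

The table size in Theorem 1 of [10] is, up to a factor 2,

$$c/\epsilon^{1+\delta}=\epsilon^{-1}b^{1-\delta}(8/\epsilon)^\delta.$$

This is at least $\epsilon^{-1}\min\{b,8/\epsilon\}$, even if the parameter $c$ may depend on $b$ and $\epsilon$. Table 1 compares the resulting exponents.

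| $a$ | 1/2 | 3/4 | 1 | 3/2 | 2 |
|---|---|---|---|---|---|
| Lawler [9] | 2 | 2 | 2 | 2 | 2 |
| Liu [10], best $c$ | 3/2 | 7/4 | 2 | 2 | 2 |
| Theorem 3, $\gamma\to0$ | 3/2 | 19/12 | 5/3 | 11/6 | 2 |

Table 1: Exponent of $1/\epsilon$ in the scaled profit space for $b=\epsilon^{-a}$.

## 4 Remarks

After rounding, a bundle in Theorem 1 can be stored in $O(\log(2W/\epsilon))$ bits. Hence $f/P$ can be described to accuracy $2\epsilon$ by $O_\gamma(\rho^{1+\gamma}\log(2W/\epsilon))$ bits. An explicit list of (profit, weight) pairs of the same accuracy may need $\Omega(\min\{W,1/\epsilon\})$ entries.

We have not bounded the time needed to find the partitions. Theorem 3 concerns the size of the profit space and does not improve the running times in [2, 3, 11]. Its exponent is not claimed to be optimal.

Two questions remain open. The first is whether the factor $\rho^\gamma$ in Theorem 1, which comes from Lemma 2, can be made polylogarithmic. The second is whether $\epsilon^{-2/3-o(1)}$ bundles suffice for every $W$ when the capacity may be exceeded by $\epsilon\,w(N)$. Theorem 2 with $W=1/(2\epsilon)$ shows that the exponent $2/3$ could not be lowered.

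## References

[1] L. Chen, J. Lian, Y. Mao, G. Zhang. *Faster algorithms for bounded knapsack and bounded subset sum via fine-grained proximity results.* arXiv:2307.12582, 2023.

[2] L. Chen, J. Lian, Y. Mao, G. Zhang. *A nearly quadratic-time FPTAS for knapsack.* arXiv:2308.07821, 2023.

[3] L. Chen, J. Lian, Y. Mao, G. Zhang. *From convolution to knapsack approximation.* arXiv:2611.22809, 2026.

[4] D. Conlon, J. Fox, H.T. Pham. *Homogeneous structures in subset sums and non-averaging sets.* arXiv:2311.01416, 2023.

[5] Å. Hallefjord, S. Storøy. *Aggregation and disaggregation in integer programming problems.* Oper. Res. 38, pages 619-623, 1990.

[6] O.H. Ibarra, C.E. Kim. *Fast approximation algorithms for the knapsack and sum of subset problems.* JACM 22, pages 463-468, 1975.

[7] V. Jarník. *Über die Gitterpunkte auf konvexen Kurven.* Math. Z. 24, pages 500-518, 1926.

[8] C. Jin. *Solving knapsack with small items via L0-proximity.* arXiv:2307.09454, 2023.

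[9] E.L. Lawler. *Fast approximation algorithms for knapsack problems.* Math. Oper. Res. 4, pages 339-356, 1979.

[10] Y. Liu. *On the fully polynomial approximation algorithm for the 0-1 knapsack problem.* Department of Applied Mathematics and Statistics, SUNY at Stony Brook.

[11] X. Mao. *$(1-\epsilon)$-approximation of knapsack in nearly quadratic time.* arXiv:2308.07004, 2023.

[12] M. Mucha, K. Węgrzycki, M. Włodarczyk. *A subquadratic approximation scheme for partition.* arXiv:1804.02269, 2018.

[13] R.F.F. da Silva, T.A. de Queiroz, R.C.S. Schouery. *Solving hard instances from knapsack and bounded knapsack problems: a new state-of-the-art solver.* arXiv:2604.05232, 2026.
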